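# Private Lossless Multiple Release at Optimal Accuracy: Exactly the Sums of Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersson, Retschmeier, Nelson and Pagh (2025) proved that a mechanism supports *lossless multiple release* if it adds i.i.d. noise satisfying a convolution preorder and then applies an invertible map. Under pure differential privacy, the noise adapted to a query has density proportional to $e^{-\varepsilon\|z\|}$, where $\|\cdot\|$ is the query's sensitivity norm. This *$K$-norm noise* is usually not i.i.d. It was known to be lossless for $\ell_1$ and $\ell_2$.

We decide the question for every norm: the $K$-norm mechanism is lossless if and only if the norm is an $\ell_1$-sum of Euclidean norms. For a sum query with any other norm, no mechanism attains the optimal high-privacy error in that norm at two nearby budgets, even if the only joint requirement is privacy at the larger budget. For $\ell_p$ with $1<p<\infty$ and $p\ne2$, this loss stays bounded away from zero as the dimension grows. We also extend the sufficient condition of Andersson et al. to dependent noise and to non-invertible post-processing, including all linear maps and shuffling.

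## 1 Introduction

A curator using *differential privacy* (DP; Dwork et al., 2006) may have to answer one query for several analysts, each with a different privacy budget. Ideally, every analyst receives the accuracy of a single release, and a coalition learns no more than its most trusted member.

**Motivation.** For a vector-valued query, the changes that one person can cause generate a symmetric convex body $K$, and hence a norm. The $K$-norm mechanism of Hardt and Talwar (2010) shapes its noise to this body. For sum queries with small $\varepsilon$ it is optimal when error is measured in the same norm. We ask when a curator can keep this accuracy while serving several analysts.

**Multiple releases.** The meta theorem of Andersson et al. (2025, Theorem 4.4) gives a sufficient condition for lossless release with budgets requested in any order. It assumes i.i.d. noise coordinates and invertible post-processing. Thus it handles the $\ell_1$ norm and its linear images, but it gives no way to decide other norms. The $K$-norm mechanism is the exponential mechanism with score $-\|y-f(\mathbf x)\|$, so this is an instance of their open question of when the exponential mechanism is lossless.

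**Baseline.** Geometrically increasing budgets provide multiple releases of any mechanism at a constant-factor cost (Ligett et al., 2017). Our subject is when that factor can be one.

### 1.1 Related Work

Koufogiannis, Han and Pappas (2016) constructed gradual release for Laplace noise and conjectured that lossless relaxation is a general feature of differential privacy. Koufogiannis and Pappas (2015) treated the $\ell_2$ norm with a jump process, and suggested that their technique might extend to the $K$-norm mechanism. We show that direct sums of their examples are the only possible extension. Brownian constructions for Gaussian noise were studied by Whitehouse et al. (2022).

Wang et al. (2026) test for a residual noise distribution by dividing characteristic functions. They obtain multi-tier geometric and Skellam mechanisms, and show that the test can fail for discrete Gaussian and staircase noise. Their negative results concern particular one-dimensional distributions. Ours classify all norms and hold against all mechanisms.

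Several ingredients below are classical. Averaging over translations to turn a post-processing into a convolution goes back to Boll (1955). Exact optimality of $K$-norm noise for $\ell_1$ and $\ell_2$ was studied by Koufogiannis, Han and Pappas (2015). For a scale family, convolution preorder is the same as *self-decomposability* (Sato, 1999), and the function $\Psi$ in Section 4.2 is the exponent of the driving process of Jurek and Vervaat (1983). The link between positive definiteness of $e^{-\|x\|}$ and subspaces of $L_1$ is also well known (Bretagnolle et al., 1966). We know of no earlier classification of the norms for which the density proportional to $e^{-\|x\|}$ is self-decomposable.

### 1.2 Basic Technique

Suppose that two releases are both optimally accurate and are jointly private at the larger budget. In the high-privacy limit, the error of the better release must be independent of the difference between the two. Optimal accuracy therefore forces a convolution identity. Letting the budgets approach each other turns it into
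$$\|x\|=\int\left(e^{\|x\|+\|z\|-\|x-z\|}-1\right)d\nu(z)$$
for a positive measure $\nu$.

We expand this identity at $x=0$. For a smooth norm, the first-order term says that $\nu$ has mass one, and the second-order term says that $\|x\|^2$ is a quadratic form. For a norm with corners, the same two terms split the space into blocks on which this holds.

**Our contributions.** The resulting class of norms is the following.

**Definition 1.1 (Block-Euclidean norm).** A norm on $\mathbb R^d$ is *block-Euclidean* if $\mathbb R^d=E_1\oplus\dots\oplus E_m$, the norm on each $E_i$ comes from an inner product, and $\|\sum_i v_i\|=\sum_i\|v_i\|$ whenever $v_i\in E_i$.

**Theorem 1.2 (Main theorem, informal).** *The $K$-norm mechanism supports lossless multiple release if and only if its norm is block-Euclidean. For a sum query with any other norm, every mechanism that serves two small budgets, in a fixed ratio sufficiently close to one, loses a constant factor in accuracy.*

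The formal statement is Theorem 4.8. It assumes no smoothness or coordinate symmetry of the norm, and its main content is the necessity direction.

For sufficiency we prove a meta theorem that contains the one of Andersson et al., allows dependent noise, and permits quotients by symmetries of the noise (Theorem 3.2). Section 5 applies the two theorems to linear workloads, $\ell_p$ norms, factorization mechanisms and shuffling.

## 2 Threat Model and Goals

An adversary sees any finite collection of releases. The strong goal is that of Andersson et al., which we state in terms of a process. All output spaces are standard Borel.

**Definition 2.1 (Lossless multiple release).** Mechanisms $(\mathcal M_\rho)_{\rho>0}$ support *lossless multiple release* if for every dataset $\mathbf x$ there is a process $(Y_\rho)_{\rho>0}$ such that:

1. $Y_\rho$ has the law of $\mathcal M_\rho(\mathbf x)$.
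2. For finite $S$, the conditional law of $(Y_\rho)_{\rho\in S}$ given $Y_{\max S}$ is described by a kernel that does not depend on $\mathbf x$.

Requests can be served in any order, by sampling each new value conditionally on the previous ones.

**Sum queries.** Let $U\subset\mathbb R^d$ be bounded, and let $f(\mathbf x)$ be the sum of a multiset $\mathbf x$ of points of $U$. We allow either of the usual neighboring relations:

- *Add/remove:* datasets have at most $n$ points, and $K=\overline{\operatorname{conv}}(U\cup-U)$.
- *Substitution:* datasets have exactly $n$ points, and $K=\overline{\operatorname{conv}}(U-U)$.

We assume that $K$ spans $\mathbb R^d$. We write $\|\cdot\|$ for the norm with unit ball $K$, and $|\cdot|$ for the standard Euclidean norm. Every norm arises in this way.

Let $\mathcal D_K(\varepsilon)$ have density proportional to $e^{-\varepsilon\|z\|}$. The *$K$-norm mechanism* adds $Z\sim\mathcal D_K(\varepsilon)$ to $f(\mathbf x)$, and is $\varepsilon$-DP by the triangle inequality.

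Fix $\alpha>0$. Since $\varepsilon\|Z\|$ has the Gamma distribution with shape $d$, we have $\mathbb E\|Z\|^\alpha=M_\alpha\varepsilon^{-\alpha}$, where $M_\alpha=\Gamma(d+\alpha)/\Gamma(d)$. We measure any mechanism $Y$ against this benchmark:
$$\operatorname{err}_\varepsilon(Y)=\frac{\varepsilon^\alpha}{M_\alpha}\sup_{\mathbf x}\mathbb E\|Y(\mathbf x)-f(\mathbf x)\|^\alpha .$$

**A weaker goal.** Our lower bounds apply even when there are only two budgets, both known in advance, and the output distributions are unrestricted.

**Definition 2.2 (Price of two releases).** For $c\in(0,1)$, let
$$\Pi(c)=\lim_{\delta\downarrow0}\ \inf\ \max\{\operatorname{err}_{c\varepsilon}(Y_1),\operatorname{err}_\varepsilon(Y_2)\}.$$
The infimum is over $\varepsilon<\delta$, sizes $n$ with $n\varepsilon>1/\delta$, and mechanisms $(Y_1,Y_2)$ such that $Y_1$ is $c\varepsilon$-DP and the pair is $\varepsilon$-DP.

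The limit exists by monotonicity. Giving both analysts the same $K$-norm release at budget $c\varepsilon$ shows that $\Pi(c)\le c^{-\alpha}$.

## 3 Extending to Dependent Additive Noise

Laws $\mathcal D(\rho)$ on $\mathbb R^d$ satisfy *convolution preorder* if for all $\rho<\rho'$ there is a law $\mathcal C$ with $\mathcal D(\rho')*\mathcal C=\mathcal D(\rho)$. We call $\mathcal C$ a *bridge*. Bridges need not be unique, so we first choose them consistently.

**Lemma 3.1.** *Let $\mathcal D(\rho)$ satisfy convolution preorder, and let $\mathcal G_0$ be a compact group of linear maps preserving every $\mathcal D(\rho)$. There is a process with $Z_\rho\sim\mathcal D(\rho)$ such that, for $\rho_1<\dots<\rho_m$, the vector $Z_{\rho_m}$ and the increments $Z_{\rho_j}-Z_{\rho_{j+1}}$ are independent, and each increment has a $\mathcal G_0$-invariant law.*

*Proof.* Let $\mathcal B(\rho,\rho')$ be the set of invariant bridges. Averaging any bridge over Haar measure shows that it is nonempty. It is weakly closed, and it is tight because
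$$\mathcal C(|w|>2R)\le\mathcal D(\rho)(|z|>R)+\mathcal D(\rho')(|z|>R).$$
Hence the product of the sets $\mathcal B(\rho,\rho')$ is compact.

On this product, the constraints $\mathcal C(\rho,\rho'')=\mathcal C(\rho,\rho')*\mathcal C(\rho',\rho'')$ are closed. Any finitely many of them can be met, by choosing bridges between consecutive parameters and convolving. So all of them can be met. The finite-dimensional laws in the statement are then consistent, and Kolmogorov's extension theorem gives the process. ∎

We now combine the independent-increment argument of Andersson et al. with the standard way of passing a symmetric Markov kernel to a quotient.

**Theorem 3.2 (Extended meta theorem).** *Let $f$ be any $\mathbb R^d$-valued query, and let $\mathcal D(\rho)$ be laws on $\mathbb R^d$ satisfying convolution preorder. Suppose that:*

- *$\mathcal G$ is a group of affine bijections whose linear parts form a compact group preserving every $\mathcal D(\rho)$;*
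- *$H:\mathbb R^d\to\mathcal Y$ is measurable, has a measurable right inverse $\sigma$, and its fibers are the orbits of $\mathcal G$.*

*Then $H(f(\mathbf x)+Z)$, with $Z\sim\mathcal D(\rho)$, supports lossless multiple release.*

*Proof.* Release $Y_\rho=H(f(\mathbf x)+Z_\rho)$, with $Z_\rho$ from Lemma 3.1. The marginals are correct.

For $\rho_1<\dots<\rho_m$, put $W_j=Z_{\rho_j}-Z_{\rho_m}$. Given $f(\mathbf x)+Z_{\rho_m}=y$, the releases have the law of $(H(y+W_j))_j$. If $\gamma\in\mathcal G$ has linear part $A$, then $H(y+W_j)=H(\gamma y+AW_j)$, and $(AW_j)_j$ has the law of $(W_j)_j$. The conditional law is therefore unchanged when $y$ is replaced by $\sigma(H(y))$. So it depends only on $Y_{\rho_m}$. ∎

The theorem of Andersson et al. is the case of i.i.d. coordinates and trivial $\mathcal G$.

**Example: block-Euclidean norms.** The bridge for a single block in the next lemma is due to Koufogiannis and Pappas (2015).

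**Lemma 3.3.** *For a block-Euclidean norm, $\mathcal D_K(\varepsilon)$ satisfies convolution preorder.*

*Proof.* The density factors over the blocks, so it suffices to treat the Euclidean norm on $\mathbb R^k$. There the characteristic function is $(1+|\xi|^2/\varepsilon^2)^{-(k+1)/2}$. Its value at $\varepsilon$, divided by its value at $\varepsilon'>\varepsilon$, equals
$$\exp\left((k+1)\int_\varepsilon^{\varepsilon'}\Big(\frac1{1+|\xi|^2/s^2}-1\Big)\frac{ds}s\right).$$
This is the characteristic function of a compound Poisson sum. Draw Poisson points $s\in(\varepsilon,\varepsilon')$ with intensity $(k+1)\,ds/s$. For each point, draw a standard exponential variable $T$ and add a sample of $\mathrm N(0,2Ts^{-2}I_k)$. ∎

## 4 $K$-Norm Lossless Multiple Release

We now show that no other norm works. The standard facts (F1)–(F5) are stated in Appendix B.

### 4.1 From Optimal Accuracy to Convolution

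Call the law of a random vector $Z$ *private* if
$$\mathbb Eh(Z+v)\le e^{\|v\|}\,\mathbb Eh(Z)$$
for all $v\in\mathbb R^d$ and all Borel $h\ge0$.

**Lemma 4.1.** *A private law satisfies $\mathbb E\|Z\|^\alpha\ge M_\alpha$, with equality only for $\mathcal D_K(1)$.*

*Proof.* Convolving with Gaussians of vanishing variance gives densities satisfying $u(z+v)\le e^{\|v\|}u(z)$ everywhere. They are bounded by $1/\int e^{-\|v\|}dv$, and hence uniformly Lipschitz. By Arzelà–Ascoli, $Z$ itself has a continuous density $u$ satisfying this inequality.

Thus $w(z)=u(z)e^{\|z\|}$ is nondecreasing along rays from the origin. The density of $\|Z\|$ is proportional to $r^{d-1}e^{-r}\bar w(r)$, where $\bar w(r)$ is the average of $w(r\theta)$ under the cone measure on $\partial K$.

The function $\bar w$ is nondecreasing and $r^\alpha$ is strictly increasing. Chebyshev's association inequality for the Gamma distribution gives the bound, with equality only if $\bar w$ is constant. In that case $w\equiv w(0)$, since $w\ge w(0)$ is continuous and the cone measure has full support. ∎

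**Lemma 4.2.** *For every $c\in(0,1)$ there are random vectors $Z,W$ such that:*

1. *The conditional law of $Z$ given $W$ is almost surely private.*
2. *The law of $c(Z+W)$ is private.*
3. *Both $\mathbb E\|Z\|^\alpha$ and $\mathbb E\|c(Z+W)\|^\alpha$ are at most $\Pi(c)M_\alpha$.*

*Proof.* Take a sequence of mechanisms approaching $\Pi(c)$, with $\varepsilon\to0$ and $n\varepsilon\to\infty$. Put $k=\lfloor\sqrt{n\varepsilon}\rfloor$ and $L=\lfloor n/k\rfloor$. Then $kL\le n$, $k\to\infty$ and $L\varepsilon\to\infty$.

We define a dataset $\mathbf x(j)$ for each $j\in\{0,\dots,L\}^k$.

- Under add/remove, fix a dense sequence $(u_i)$ in $U$, with repetitions allowed. Take $j_i$ copies of $u_i$ for each $i\le k$.
- Under substitution, fix a dense sequence $u_i=u_i'-u_i''$ in $U-U$. Take $j_i$ copies of $u_i'$ and $L-j_i$ copies of $u_i''$, and pad to size $n$ with a fixed point.

In both cases $f(\mathbf x(j))=f(\mathbf x(0))+\sum_i j_iu_i$. Also, $\mathbf x(j)$ and $\mathbf x(j')$ are at most $\|j-j'\|_1$ neighboring steps apart.

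Run the mechanism on $\mathbf x(j)$ for a uniformly random $j$, and set
$$Z^\varepsilon=\varepsilon\big(Y_2-f(\mathbf x(j))\big),\qquad W^\varepsilon=\varepsilon(Y_1-Y_2).$$
The error bounds make these pairs tight. Pass to a subsequence converging in law to $(Z,W)$. Fatou's lemma gives property 3.

Fix a finite combination $v=\sum_i t_iu_i$. Let $s_i=\lfloor t_i/\varepsilon\rfloor$ and $v_\varepsilon=\varepsilon\sum_i s_iu_i$, so that $v_\varepsilon\to v$. The point $j-s$ leaves the grid with probability at most $\|s\|_1/L$, which tends to zero. When it stays in the grid,
$$Z^\varepsilon+v_\varepsilon=\varepsilon\big(Y_2-f(\mathbf x(j-s))\big).$$
Group privacy compares the run on $\mathbf x(j)$ with the run on $\mathbf x(j-s)$. For continuous $h$ with values in $[0,1]$, it gives
$$\mathbb Eh(Z^\varepsilon+v_\varepsilon,W^\varepsilon)\le e^{\varepsilon\|s\|_1}\,\mathbb Eh(Z^\varepsilon,W^\varepsilon)+\|s\|_1/L .$$
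In the limit, $\mathbb Eh(Z+v,W)\le e^{\|t\|_1}\mathbb Eh(Z,W)$. The combinations with $\|t\|_1\le\tau$ are dense in $\tau K$. Therefore, for every $v$,
$$\mathbb Eh(Z+v,W)\le e^{\|v\|}\,\mathbb Eh(Z,W).$$

This is an inequality between measures, so it extends to Borel $h\ge0$. Consequently $\mathbb E[h(Z+v)\mid W]\le e^{\|v\|}\mathbb E[h(Z)\mid W]$ almost surely, simultaneously for all rational $v$ and a countable dense family of nonnegative $h\in C_c(\mathbb R^d)$. Approximation gives property 1.

Finally, $Z^\varepsilon+W^\varepsilon=\varepsilon(Y_1-f(\mathbf x(j)))$. The same argument applied to $Y_1$ alone gives the factor $e^{c\|v\|}$ for shifts of $Z+W$. This is property 2. ∎

**Corollary 4.3.** *Always $\Pi(c)\ge1$. If $\Pi(c)=1$, then $\mathcal D_K(c)=\mathcal D_K(1)*\mathcal C$ for some law $\mathcal C$.*

*Proof.* By Lemma 4.1, $\mathbb E[\|Z\|^\alpha\mid W]\ge M_\alpha$ almost surely, so $\Pi(c)\ge1$. If $\Pi(c)=1$, equality holds almost surely. Then $Z\sim\mathcal D_K(1)$ independently of $W$. Lemma 4.1 also gives $c(Z+W)\sim\mathcal D_K(1)$, that is, $Z+W\sim\mathcal D_K(c)$. ∎

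Omitting $Y_1$ from this argument shows that the $K$-norm mechanism is asymptotically optimal for a single release. This justifies the benchmark in Definition 2.2.

### 4.2 From Convolution to Euclidean Blocks

Throughout this subsection we assume:

> **(A)** For a sequence $c\uparrow1$, the law $\mathcal D_K(c)$ is a convolution of $\mathcal D_K(1)$ with another law.

Write $g(x)=e^{-\|x\|}$ and
$$G(x,z)=\|x\|+\|z\|-\|x-z\|,\qquad\text{so that}\quad 0\le G(x,z)\le2\|x\|.$$

**Lemma 4.4.** *There is a finite symmetric measure $\mu$ on the Euclidean unit sphere, and a symmetric $\sigma$-finite measure $\nu$ on $\mathbb R^d\setminus\{0\}$, such that for all $x$,*
$$\|x\|=\int|\langle a,x\rangle|\,d\mu(a),\tag{1}$$
$$\|x\|=\int\big(e^{G(x,z)}-1\big)\,d\nu(z).\tag{2}$$
*The measure $\nu$ is not concentrated on a proper linear subspace.*

*Proof.* Let $\varphi$ be the characteristic function of $\mathcal D_K(1)$. It is real and smooth. By (A), $\varphi(\xi)=\varphi(c\xi)\omega_c(\xi)$ for characteristic functions $\omega_c$. We may take $\omega_c$ real, since the real part of a characteristic function is again one.

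Suppose that $\varphi$ has a zero, and let $\xi_0$ be one of least length. Then $\omega_c(\xi_0)=0$, while $\omega_c(\xi_0/2)\to1$. This contradicts the inequality $1-\omega_c(2\xi)\le4(1-\omega_c(\xi))$. Hence $\varphi>0$. By (F1),
$$g(x)=\int\cos\langle x,\xi\rangle\,q(\xi)\,d\xi$$
for a probability density $q$ proportional to $\varphi$. Now (F2) gives (1).

Next define
$$\Psi(\xi)=-\frac{\langle\xi,\nabla\varphi(\xi)\rangle}{\varphi(\xi)}=\lim_{c\uparrow1}\frac{1-\omega_c(\xi)}{1-c}\ \ge0 .$$
For every $t>0$, the continuous function $e^{-t\Psi}$ is a limit of compound Poisson characteristic functions, so it is a characteristic function. By (F3),
$$\Psi(\xi)=\langle\xi,\Sigma\xi\rangle+\int(1-\cos\langle z,\xi\rangle)\,dJ(z),$$
where $\Sigma\succeq0$ and $J$ is a symmetric Lévy measure.

The inverse Fourier transform of $e^{-t\|x\|}$ is $t^{-d}q(\xi/t)$. Differentiating at $t=1$ shows that the inverse transform of $(d-\|x\|)g(x)$ is $\Psi q$. This is nonnegative, so (F1) gives
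$$(d-\|x\|)g(x)=\int\cos\langle x,\xi\rangle\,\Psi(\xi)q(\xi)\,d\xi,\qquad\int\Psi q=d .$$
For $v\ne0$, the function $t\mapsto g(tv)$ is not differentiable at zero, so $\int\langle v,\xi\rangle^2q(\xi)\,d\xi=\infty$. It follows that $\Sigma=0$.

Since $\Psi q$ is integrable, Fubini's theorem yields
$$(d-\|x\|)g(x)=\int\Big(g(x)-\frac{g(x+z)+g(x-z)}2\Big)\,dJ(z).\tag{3}$$
At $x=0$ this reads $d=\int(1-g)\,dJ$. Multiply this by $g(x)$ and subtract (3):
$$\|x\|g(x)=\int\Big(\frac{g(x+z)+g(x-z)}2-g(x)g(z)\Big)\,dJ(z).$$
Put $d\nu=g\,dJ$. As $g(x-z)=g(x)g(z)e^{G(x,z)}$ and $J$ is symmetric, dividing by $g(x)$ gives (2).

If $\nu$ were concentrated on $\xi^\perp$ for some $\xi\ne0$, then $\Psi(t\xi)=0$ for all $t$. Then $\varphi(t\xi)\equiv1$, contradicting the Riemann–Lebesgue lemma. ∎

For $z\in\mathbb R^d$, define a subset of the sphere and a seminorm by
$$S_z=\{a:\langle a,z\rangle\ne0\},\qquad N_z(x)=\int_{S_z}|\langle a,x\rangle|\,d\mu(a).$$

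**Lemma 4.5 (First order).** *For $\mu$-almost every $a$, we have $\nu\{z:a\in S_z\}=1$. The total mass of $\nu$ is at most $d$.*

*Proof.* For real $r,s$ we have $|r|+|s|-\frac12(|r-s|+|r+s|)=\min(|r|,|s|)$. By (1) and the symmetry of $\nu$,
$$\int G(x,z)\,d\nu(z)=\iint\min\big(|\langle a,x\rangle|,|\langle a,z\rangle|\big)\,d\mu(a)\,d\nu(z).\tag{4}$$
Since $G\le e^G-1\le e^{2\|x\|}G$, identity (2) implies that $t^{-1}\int G(tx,z)\,d\nu(z)\to\|x\|$ as $t\downarrow0$. Put $w(a)=\nu\{z:a\in S_z\}$. Monotone convergence in (4) then gives
$$\int|\langle a,x\rangle|\,w(a)\,d\mu(a)=\|x\| .$$
The measure $w\mu$ is symmetric, and summing over the standard basis vectors $x=e_i$ shows that it is finite. By the uniqueness in (F2), $w=1$ almost everywhere.

Because (1) is a norm, the set $\{w=1\}$ contains a basis $a_1,\dots,a_d$. For every $z\ne0$, some $a_i$ lies in $S_z$. So $\nu$ has mass at most $d$. ∎

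The next step needs care, because the norm need not have second derivatives and $\nu$ may be singular. Averaging over scales takes the place of such regularity.

**Lemma 4.6 (Second order).** *The function $Q(x)=\int N_z(x)^2\,d\nu(z)$ is a quadratic form.*

*Proof.* Let $R(x)=\int\big(e^{G(x,z)}-1-G(x,z)\big)\,d\nu(z)$. We compute $\Lambda(x)=\lim_{t\downarrow0}R(tx)/t^2$ in two ways.

*First computation.* Put $b_z=\int_{S_z}\operatorname{sign}\langle a,z\rangle\,a\,d\mu(a)$. By (1),
$$G(tx,z)/t\to N_z(x)+\langle b_z,x\rangle .$$
Since $\nu$ is finite and $G(tx,z)\le2t\|x\|$, dominated convergence shows that $\Lambda$ exists and
$$2\Lambda(x)=\int\big(N_z(x)+\langle b_z,x\rangle\big)^2d\nu(z)=Q(x)+\int\langle b_z,x\rangle^2\,d\nu(z).$$
The cross term vanishes because $N_{-z}=N_z$ and $b_{-z}=-b_z$. The last integral is a quadratic form, so it suffices to show that $\Lambda$ is one.

*Second computation.* For $s\ge0$ define the nondecreasing function
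$$r_a(s)=\int\mathbf 1_{S_z}(a)\,\big(s-|\langle a,z\rangle|\big)_+\,d\nu(z).$$
By (2), (4) and Lemma 4.5,
$$R(x)=\|x\|-\int G(x,z)\,d\nu(z)=\int r_a\big(|\langle a,x\rangle|\big)\,d\mu(a).\tag{5}$$
The definition of $R$ shows that $R(x)=O(|x|^2)$ on bounded sets. Every unit vector $a$ has a coordinate of absolute value at least $1/\sqrt d$. So there is a constant $\kappa$ with
$$\int r_a(s)\,d\mu(a)\le\sum_{i=1}^dR(s\sqrt d\,e_i)\le\kappa s^2\qquad(0\le s\le1).\tag{6}$$

Fix $|x|\le1$ and $\delta\in(0,1)$, and abbreviate $u=|\langle a,x\rangle|\le1$. Points $a$ with $u=0$ contribute nothing to (5) and are omitted. Substituting $s=tu$ gives
$$\int_\delta^1\frac{R(tx)}{t^2}\frac{dt}t=\int u^2\left(\int_\delta^1+\int_{\delta u}^{\delta}-\int_u^1\right)\frac{r_a(s)}{s^3}\,ds\,d\mu(a).$$
The last two terms are bounded independently of $\delta$. Indeed, for $\eta\in\{\delta,1\}$, the condition $s\ge\eta u$ implies $u^2\le s^2/\eta^2$. So (6) gives
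$$0\le\int u^2\int_{\eta u}^\eta\frac{r_a(s)}{s^3}\,ds\,d\mu(a)\le\int_0^\eta\frac{s^2}{\eta^2}\cdot\frac{\kappa s^2}{s^3}\,ds=\frac\kappa2 .$$
Divide by $\log(1/\delta)$ and let $\delta\downarrow0$. We obtain
$$\Lambda(x)=\lim_{\delta\downarrow0}\int\langle a,x\rangle^2\left(\frac1{\log(1/\delta)}\int_\delta^1\frac{r_a(s)}{s^3}\,ds\right)d\mu(a).$$
By homogeneity this holds for all $x$. The weight in parentheses does not depend on $x$, and it is $\mu$-integrable by (6). Thus $\Lambda$ is a pointwise limit of quadratic forms, and so is a quadratic form. ∎

**Lemma 4.7.** *Under assumption (A), the norm is block-Euclidean.*

*Proof.* *The sets $S_z$ are equal or disjoint.* Fix $x$ and $v$, and put $\beta_z(v)=\int_{S_z\setminus S_x}|\langle a,v\rangle|\,d\mu(a)$. For $t>0$,
$$\tfrac12\big(N_z(x+tv)+N_z(x-tv)\big)\ge N_z(x)+t\beta_z(v).$$
Square this, use convexity of the square, and integrate over $z$. By Lemma 4.6,
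$$t^2Q(v)=\tfrac12\big(Q(x+tv)+Q(x-tv)\big)-Q(x)\ge2t\int N_z(x)\beta_z(v)\,d\nu(z).$$
Dividing by $t$ and letting $t\downarrow0$ shows that the integral vanishes. Taking $v=e_1,\dots,e_d$, we find that for every $x$ and $\nu$-almost every $z$,
$$\mu(S_z\cap S_x)=0\qquad\text{or}\qquad\mu(S_z\setminus S_x)=0 .$$
Apply Fubini's theorem and exchange the roles of $x$ and $z$. For $\nu\otimes\nu$-almost every pair, the sets $S_x$ and $S_z$ are either disjoint or equal, up to $\mu$-null sets.

*There are finitely many of them.* Let $[x]$ be the class of those $z$ for which $S_z=S_x$ up to a null set. Note that $\mu(S_x)>0$ for $x\neq0$, by (1). For $\nu$-almost every $x$, Lemma 4.5 gives
$$\mu(S_x)=\int\mu(S_x\cap S_z)\,d\nu(z)=\mu(S_x)\,\nu([x]).$$
So the finite measure $\nu$ is carried by finitely many classes $[x_1],\dots,[x_m]$, each of mass one. Put $T_i=S_{x_i}$. For every Borel set $B$, Lemma 4.5 gives
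$$\mu(B)=\int\mu(B\cap S_z)\,d\nu(z)=\sum_i\mu(B\cap T_i).$$
Thus the sets $T_i$ partition the sphere up to null sets.

*The blocks.* Let $E_i=\{z:\mu(S_z\setminus T_i)=0\}$. This is a linear subspace containing $[x_i]$. The union of the $E_i$ carries $\nu$, so they span $\mathbb R^d$ by Lemma 4.4.

If $v_j\in E_j$ and $j\ne i$, then $\langle a,v_j\rangle=0$ for almost every $a\in T_i$. Therefore
$$\Big\|\sum_iv_i\Big\|=\sum_i\int_{T_i}|\langle a,v_i\rangle|\,d\mu(a)=\sum_i\|v_i\| .$$
In particular, the sum of the $E_i$ is direct. Finally,
$$Q(x)=\sum_j\Big(\int_{T_j}|\langle a,x\rangle|\,d\mu(a)\Big)^2,$$
which equals $\|x\|^2$ on $E_i$. Since $Q$ is a quadratic form, the norm on $E_i$ comes from an inner product. ∎

### 4.3 The Characterization

**Theorem 4.8 (Main theorem).** *Consider a sum query with sensitivity norm $\|\cdot\|$ on $\mathbb R^d$, under either neighboring relation, and fix $\alpha>0$. The following are equivalent.*

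1. *The norm is block-Euclidean.*
2. *The family $\mathcal D_K(\varepsilon)$ satisfies convolution preorder.*
3. *For every $n$, the $K$-norm mechanism supports lossless multiple release.*
4. *$\Pi(c)=1$ for every $c\in(0,1)$.*
5. *$\Pi(c)=1$ along some sequence $c\uparrow1$.*

*For every other norm there is $c_0<1$ such that $\Pi(c)>1$ for all $c\in(c_0,1)$.*

*Proof.* Lemma 3.3 gives $1\Rightarrow2$, and Theorem 3.2 gives $2\Rightarrow3$.

Under statement 3, the pair $(Y_{c\varepsilon},Y_\varepsilon)$ is a post-processing of $Y_\varepsilon$ and hence $\varepsilon$-DP. Both relative errors equal one, so $\Pi(c)\le1$. With Corollary 4.3 this gives $3\Rightarrow4$.

The implication $4\Rightarrow5$ is immediate. By Corollary 4.3, statement 5 implies (A), and Lemma 4.7 then gives statement 1. The last claim is the negation of statement 5, combined with $\Pi\ge1$. ∎

## 5 Applications

### 5.1 Linear Workloads and Histograms

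A workload matrix $A$ of full row rank $d$ defines a sum query in which $U$ is the set of columns of $A$. Under substitution we assume, as before, that $U-U$ spans $\mathbb R^d$.

**Corollary 5.1.** *A workload satisfies the conditions of Theorem 4.8 if and only if its polytope $K$ has exactly $2d$ vertices.*

*Proof.* The unit ball of a block is a section of $K$, so it is both a polytope and an ellipsoid. Hence all blocks are one-dimensional, and $K=\operatorname{conv}(\pm v_1,\dots,\pm v_d)$ for a basis $(v_i)$. Conversely, every full-dimensional symmetric polytope with $2d$ vertices has this form. ∎

In that case the $K$-norm mechanism is i.i.d. Laplace noise in the basis $(v_i)$. So the construction of Andersson et al. already reaches every workload that can be released losslessly at optimal $K$-norm error.

For example, consider a histogram with $k$ bins and public size $n$, with estimates required to sum to $n$. Dropping the last bin gives $U=\{0,e_1,\dots,e_{k-1}\}$ under substitution. The norm of the error is half its $\ell_1$ norm over all $k$ bins. The polytope has $k(k-1)$ vertices in dimension $k-1$. Multiple release at optimal $\ell_1$ error is thus possible for two bins and impossible for three or more.

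### 5.2 The $\ell_p$ Norms

**Corollary 5.2.** *For $d\ge2$, the norm $\ell_p^d$ satisfies the conditions of Theorem 4.8 if and only if $p\in\{1,2\}$ or $(p,d)=(\infty,2)$.*

*Proof.* For $1<p<\infty$ the norm is strictly convex, so it can have only one block. This forces $p=2$. For $p\in\{1,\infty\}$, count vertices as in Corollary 5.1. ∎

High dimension does not remove the loss. The next result is proved in Appendix A.

**Theorem 5.3.** *Fix $p\in(1,\infty)\setminus\{2\}$ and take $\alpha=p$. Let $\Pi_d$ be the price for a sum query with sensitivity norm $\ell_p^d$. There is $c_0(p)<1$ such that $\liminf_{d\to\infty}\Pi_d(c)>1$ for every $c\in(c_0(p),1)$.*

### 5.3 Factorization Mechanisms and Shuffling

Andersson et al. (2025, Lemma 5.1) show that the factorization mechanism $L(R\mathbf x+Z)$ is lossless when $L$ has a left inverse. For other $L$ they obtain a weaker property, which gives a coalition the guarantee of the mechanism *before* post-processing. Theorem 3.2 also preserves the privacy gained by the post-processing.

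**Corollary 5.4.** *If the noise satisfies convolution preorder, both of the following support lossless multiple release:*

1. *The factorization mechanism, for every matrix $L$.*
2. *The shuffled mechanism, which outputs the multiset $\{x_1+Z_1,\dots,x_n+Z_n\}$ for independent $Z_i\sim\mathcal D(\rho)$.*

*Proof.* For the first, let $\mathcal G$ consist of the translations by $\ker L$. Let $H=L$, viewed as a map onto its range, and let $\sigma$ be the pseudoinverse. For the second, let $\mathcal G$ permute the $n$ messages, let $H$ sort them lexicographically, and let $\sigma$ be the inclusion of the sorted tuples. ∎

In particular, a coalition holding shuffled releases at several noise levels is subject to the amplified guarantee of the most accurate one.

## 6 Conclusion and Open Questions

Lossless multiple release extends to dependent noise and to quotients by symmetries of the noise. For sum queries under pure differential privacy, it is compatible with optimal high-privacy error in the sensitivity norm exactly when that norm is block-Euclidean.

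Our lower bounds use compactness and give no explicit value of $\Pi(c)$. They also concern ratios $c$ close to one. We do not know whether $\Pi(c)=1$ for a single $c\in(0,1)$ already forces a block-Euclidean norm. Two further classification problems remain open: errors measured in a norm other than the sensitivity norm, and exponential mechanisms whose scores are not norms.

## A Omitted Proof for the $\ell_p$ Norms

*Proof of Theorem 5.3.* We begin with an entropy bound. By the proof of Lemma 4.1, a private law has a Lipschitz density $u$ with $\|\nabla u\|_*\le u$ almost everywhere, where $\|\cdot\|_*$ is the dual norm. Let $\mathrm h(u)$ be its differential entropy. Jensen's inequality and (F5) give
$$e^{-\mathrm h(u)/d}\le\|u\|_{L^{d/(d-1)}}\le\frac1{d\operatorname{vol}(K)^{1/d}},\qquad\text{so}\qquad\mathrm h(u)\ge\log\operatorname{vol}(dK).\tag{7}$$

Let $\gamma$ be the law on $\mathbb R$ with density $A_p^{-1}e^{-|t|^p/p}$, where $A_p=2p^{1/p}\Gamma(1+1/p)$. The unit ball $K$ of $\ell_p^d$ has volume $(2\Gamma(1+1/p))^d/\Gamma(1+d/p)$. By Stirling's formula,
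$$\log\operatorname{vol}(d^{1/p}K)=d(\log A_p+1/p)+o(d).\tag{8}$$

Fix $c$, and suppose that $\Pi_d(c)\to1$ along a sequence of dimensions. Take $Z,W$ from Lemma 4.2 and put
$$X=d^{1/p-1}Z,\qquad B=c\,d^{1/p-1}W,\qquad X'=cX+B .$$
Since $M_p=(1+o(1))d^p$, both $\mathbb E\|X\|_p^p$ and $\mathbb E\|X'\|_p^p$ are at most $d+o(d)$. By (7) and (8),
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X\mid W)\,\big\|\,\gamma^{\otimes d}\big)=d\log A_p+\tfrac1p\mathbb E\|X\|_p^p-\mathrm h(X\mid W)=o(d).$$
In the same way, $\mathrm{KL}(\operatorname{Law}(X')\,\|\,\gamma^{\otimes d})=o(d)$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. So some coordinate $i=i(d)$ satisfies
$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(X_i\mid W)\,\|\,\gamma\big)+\mathrm{KL}\big(\operatorname{Law}(X_i')\,\|\,\gamma\big)=o(1).$$
Let $T\sim\gamma$ be independent of $W$. By Pinsker's inequality, the law of $cT+B_i$ tends to $\gamma$ in total variation. The variables $B_i$ are therefore tight, and a subsequential limit gives
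$$\gamma=\operatorname{Law}(cT)*\mathcal C\quad\text{for some law }\mathcal C.\tag{9}$$

The set of $c\in(0,1)$ satisfying (9) is closed under multiplication. By the same tightness argument it is closed in $(0,1)$. If it accumulated at $1$, it would therefore be all of $(0,1)$, and $\gamma$ would be infinitely divisible by (F4). But $\gamma$ is not Gaussian, and $\mathbb Ee^{|T|^r}<\infty$ for $1<r<p$. This contradicts the second part of (F4).

So (9) fails for all $c$ in some interval $(c_0(p),1)$. Since $\Pi_d(c)\ge1$, the theorem follows. ∎

## B Standard Facts

**(F1)** If a continuous integrable function on $\mathbb R^d$ has a nonnegative Fourier transform, then the transform is integrable and the inversion formula holds everywhere (Stein and Weiss, 1971, Chapter I).

**(F2)** If $\|\cdot\|$ is a norm and $e^{-\|x\|}$ is a characteristic function, then $\|x\|=\int|\langle a,x\rangle|\,d\mu(a)$ for a finite symmetric measure $\mu$ on the unit sphere. A finite symmetric measure on the sphere is determined by these integrals. This is the spectral representation of symmetric $1$-stable laws (Samorodnitsky and Taqqu, 1994, Chapter 2).

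**(F3)** Suppose that $\Psi$ is real and $e^{-t\Psi}$ is a characteristic function for every $t>0$. Then
$$\Psi(\xi)=\langle\xi,\Sigma\xi\rangle+\int(1-\cos\langle z,\xi\rangle)\,dJ(z),$$
where $\Sigma\succeq0$ and $J$ is a symmetric measure on $\mathbb R^d\setminus\{0\}$ with $\int\min(1,|z|^2)\,dJ<\infty$. This is the Lévy–Khintchine formula (Sato, 1999, Theorem 8.1).

**(F4)** Suppose that, for every $c\in(0,1)$, a real random variable $T$ has the law of $cT$ plus an independent variable. Then $T$ is infinitely divisible (Sato, 1999, Section 15). An infinitely divisible $T$ that is neither Gaussian nor constant has $\mathbb Ee^{|T|^r}=\infty$ for every $r>1$ (Sato, 1999, Theorem 26.1).

**(F5)** For $d\ge2$, a norm with unit ball $K$, and $u\in W^{1,1}(\mathbb R^d)$,
$$\int\|\nabla u\|_*\ge d\operatorname{vol}(K)^{1/d}\,\|u\|_{L^{d/(d-1)}} .$$
This is the anisotropic Sobolev inequality (Gromov's appendix in Milman and Schechtman, 1986).
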